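\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hz}{\widehat{\zeta}}
\newcommand{\hv}{\widehat{v}}

\begin{document}

\title{\bf A Short Proof of Consistency for Robust Gene-Environment Interaction Analysis under Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survival outcomes in gene-environment (G-E) interaction studies can be both censored and contaminated. For such data, Zhang, Chai and Ma combined an exponential squared loss with a sparse group penalty, and stated a theorem on estimation and selection consistency. In this study, we obtain both conclusions by a short argument. The key is that a bounded loss with a Lipschitz mean Hessian has a bounded mean Hessian. As a result, no matrix is inverted and no irrepresentability constants appear. Counterexamples show that the printed theorem needs two corrected hypotheses and can only concern a local maximizer. We prove the corrected theorem for the whole stated range of $o(n)$ important effects when the Hessian deviations are jointly subgaussian. When they are only subgaussian one entry and one point at a time, our result covers $o(n^{1/3})$ effects.
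\end{abstract}

\noindent{\bf Keywords}: Gene-environment interaction; Exponential squared loss; Oracle property; Sparse group penalty.

\section{Introduction}

The effect of a gene on prognosis may depend on a patient's environment. A joint model for $p$ genes, $q$ environmental variables and their interactions has $(p+1)(q+1)$ coefficients, which must often be estimated from a few hundred censored and possibly unreliable survival times. \citet{zcm}, abbreviated as ZCM below, address this problem by combining the weights of \citet{stute}, the robust loss of \citet{wang}, and a sparse group version of the minimax concave penalty (MCP) of \citet{mcp}. Their Theorem 1 states that the important effects are estimated at the oracle rate and all others are estimated as zero.

Two kinds of argument are commonly used for results of this type. The first studies an oracle estimator and then shows that it is a local optimum of the penalized problem \citep{kim,fanlv,kwon}, building on \citet{fanli} and \citet{fanpeng}. The second uses restricted strong convexity to control all stationary points in a region \citep{loh,lohw}. It needs no incoherence condition and covers robust losses, but it requires a curvature property of the empirical loss that ZCM do not assume.

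The proof of ZCM, the only one of their theorem known to us, is of the first kind. It obtains the rate by comparing objective values on a sphere, with the quadratic term split into three parts. It then inverts an empirical Hessian at an intermediate point and substitutes the result into the inactive scores. Empirical matrices are replaced by their means, a step that is asserted by analogy. Finally, three classes of inactive coefficients are treated, each with its own irrepresentability constant.

In this study, we keep the oracle estimator and remove these calculations. Because the unpenalized objective lies in $[0,1]$, the mean score is Lipschitz with a constant free of the dimension. The tuning parameters are already assumed to dominate the oracle rate. So the estimation error cannot move the mean of any inactive score up to the penalty threshold. A single maximal inequality controls the remaining noise, for both estimation and selection.

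Several ingredients are borrowed. The bound on the mean Hessian is an elementary interpolation inequality of Landau--Kolmogorov type. Controlling inactive scores through the $\ell_2$ estimation error appears in \citet{huang} and \citet{fanlv}, where the necessary matrix bound comes from assumptions on the design. The maximal inequality is Kolmogorov's chaining; its use with pointwise moment conditions on derivatives follows \citet{golubev} and \citet{spok}. Comparing a point with its projection onto the true model follows \citet{fanli} and \citet{fanlv}. All of these steps are proved below.

\section{Methods}

\subsection{Data and model settings}

Let $T$ and $C$ be the log event and log censoring times. The accelerated failure time model is
\[
T=\alpha_0+\sum_{j=1}^qX_j\alpha_j+\sum_{k=1}^pZ_k\beta_k+\sum_{j=1}^q\sum_{k=1}^pX_jZ_k\gamma_{j,k}+\epsilon=u^\top\zeta+\epsilon ,
\]
where $u$ collects the regressors and $\zeta$ the coefficients. The coefficients involving gene $k$ form the group $b_k=(\beta_k,\gamma_{1,k},\ldots,\gamma_{q,k})^\top$. For each of $n$ independent subjects we observe $u_i$, $y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$, indexed so that $y_1\le\cdots\le y_n$. The Kaplan--Meier weights are
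\[
\omega_i=S_{i-1}-S_i,\qquad S_0=1,\qquad S_i=\prod_{j\le i}\Big(1-\frac{\delta_j}{n-j+1}\Big).
\]
They are nonnegative and sum to at most one.

\subsection{Robust estimation and identification}

Write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. The objective function of ZCM is $L=Q-P$, where
\[
Q(\zeta)=\sum_{i=1}^n\omega_ie^{-(y_i-u_i^\top\zeta)^2/\theta},\qquad
P(\zeta)=\sum_{k}\rho(\|b_k\|;\lambda_1)+\sum_{j,k}\rho(|\gamma_{j,k}|;\lambda_2).
\]
Here $\theta>0$, and $\rho(t;\ell)=\int_0^t(\ell-x/s)_+\,dx$ is the MCP with a fixed $s>0$. Note that $0\le Q\le1$. The function $\rho(\cdot\,;\ell)$ is nondecreasing, and
\begin{equation}\label{mcp}
\rho(t;\ell)\ge \ell t/2\ \text{ for }0\le t\le s\ell,\qquad \rho(t;\ell)\ \text{ is constant for }t\ge s\ell .
\end{equation}

\subsection{Consistency properties}

Let $\zeta^*$ be the true coefficient vector. The set $\cA$ indexes all the $\alpha_j$, the $\gamma_{j,k}$ with $\gamma^*_{j,k}\ne0$, and the $\beta_k$ with $b_k^*\neq0$. Let $D_n$ and $I_n$ be the gradient and Hessian of $Q$, and put $I(\zeta)=EI_n(\zeta)$ and $\lambda=\lambda_1\wedge\lambda_2$. The positive constants $\sigma,\kappa,\rho_*,\delta_0$ do not depend on $n$, and $\Theta=\{\zeta:\|\zeta-\zeta^*\|<\delta_0\}$. Call a variable $Y$ subgaussian if
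\begin{equation}\label{subg}
\Pr(|Y|>t)\le2\exp(-nt^2/\sigma^2)\quad\text{for all }t>0 .
\end{equation}
Integrating this bound gives $E|Y|^m\le2\Gamma(m/2+1)(\sigma^2/n)^{m/2}$, and hence $\|Y\|_{L^m}\le\sigma\sqrt{m/n}$ for every real $m\ge2$.

We keep the numbering of ZCM. Their conditions C1 and C2 require independent censoring and that the support of $C$ reach at least as far as that of $T$. Our proof uses only the remaining four.
\begin{description}
\item[C3.] $ED_n(\zeta^*)=0$.
\item[C4.] The entries of $D_n(\zeta^*)$ are subgaussian, as are those of $I_n(\zeta)-I(\zeta)$ for each $\zeta\in\Theta$. In addition, $\|I(\zeta)-I(\zeta')\|\le\kappa\|\zeta-\zeta'\|$ on $\Theta$.
\item[C5.] The eigenvalues of $-I_{\cA\cA}(\zeta^*)$ are bounded and at least $\rho_*$.
\item[C6.] $\min\{|\gamma^*_{j,k}|:\gamma^*_{j,k}\ne0\}\gg\lambda_1\vee\lambda_2$ and $\lambda\gg\sqrt{|\cA|/n}$.
\end{description}

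ZCM do not spell out the sense in which the Hessian deviations are subgaussian, and C4 above records the weakest reading. To cover stronger readings at the same time, let $\cV$ consist of the coordinate vectors and the unit vectors supported on $\cA$. Define $\tau_n$ as the smallest number $\tau_n\ge1$ such that
\begin{equation}\label{tau}
\big\|a^\top\{I_n(\zeta)-I(\zeta)\}a'\big\|_{L^m}\le\tau_n\sqrt{m/n}
\qquad(a,a'\in\cV,\ \ \zeta\in\Theta,\ \ 2\le m\le n).
\end{equation}
This bound concerns one scalar variable at one fixed point. It involves no supremum of a random process.

\begin{theorem}\label{main}
Assume C3--C6, $\lambda_1\vee\lambda_2\to0$, and
\[
\text{\rm(H1)}\ \ \min_{k:\,b_k^*\ne0}\|b_k^*\|\gg\lambda_1,\qquad
\text{\rm(H2)}\ \ \log p=o(n\lambda^2),\qquad
\text{\rm(H3)}\ \ \tau_n^2|\cA|=o(n).
\]
Then there is a random vector $\hz$ that is a local maximizer of $L$ with probability tending to one and satisfies
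\[
(a)\ \ \|\hz_\cA-\zeta^*_\cA\|=O_p\big(\sqrt{|\cA|/n}\big);\qquad (b)\ \ \hz_{\cA^c}=0 .
\]
\end{theorem}

The proof is given in the Appendix. Conclusions (a) and (b) are those of ZCM, whose proof also concerns a local maximizer. The hypotheses compare with theirs as follows.

Hypothesis H1 follows from C6 for every gene that has an interaction. It adds a requirement only for genes with a main effect and no interaction, which C6 omits. The theorem is false without it (Example 1).

In place of H2, ZCM assume $n\varpi_n^2\to\infty$ and $\log p=o(n\varpi_n^2)$, where
\[
\varpi_n=\lambda/\Phi,\qquad \Phi=\|I_{\cA^c\cA}(\zeta^*)I_{\cA\cA}(\zeta^*)^{-1}\|_\infty .
\]
This is insufficient when $\Phi\to0$ (Example 2), and the probability bound in their proof actually has $1+\Phi$ in place of $\Phi$. With that correction their condition implies H2, and H2 is strictly weaker when $\Phi\to\infty$.

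In place of H3, ZCM assume $|\cA|=o(n)$. The range we obtain depends on the reading of C4.
\begin{enumerate}
\item[(i)] Suppose the entries of $I_n(\zeta)-I(\zeta)$ are jointly subgaussian, meaning that \eqref{subg} holds for each linear combination with a unit coefficient vector. Then $\tau_n\le1\vee\sigma$, and H3 is exactly $|\cA|=o(n)$. Bernstein's inequality also gives $\tau_n=O(1)$ for uncensored i.i.d.\ data whenever the vector $u$ has bounded subgaussian norm.
\item[(ii)] Suppose \eqref{subg} holds for the supremum over $\Theta$ of each absolute entry. Then H3 can be replaced by $|\cA|^2=o(n)$; see the remark after the proof.
\item[(iii)] Under C4 alone, $\tau_n\le1\vee\sigma|\cA|$, because $\|a\|_1\|a'\|_1\le|\cA|$ in \eqref{tau}. So $|\cA|^3=o(n)$ suffices.
\end{enumerate}
Under (ii) and (iii), we do not reach the range $|\cA|=o(n)$. Neither does the argument of ZCM. It uses a tail bound for the Frobenius norm of $I_{n,\cA\cA}-I_{\cA\cA}$ at a data-dependent point, with an exponent free of $|\cA|$. Under (iii), evaluation at such a point is not justified. Under (ii), their union bound divides the exponent by $|\cA|^2$, and so requires $|\cA|^2\log|\cA|$ to be at most of order $n$.

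\section{Examples}

The three examples below satisfy every printed hypothesis of ZCM, as well as H3. Take $q=1$, $p\ge3$, $\theta=4$, $\lambda_1=\lambda_2=n^{-1/4}$, and
\[
T=Z_1+XZ_1+\beta_2^*Z_2+\epsilon,\qquad\beta_2^*\neq0 .
\]
The variables $X,Z_1,\ldots,Z_p,\epsilon$ are independent. The covariates take the values $\pm1$ and have mean zero, except that $EZ_p=1/n$. The error is bounded and symmetric, and $C$ is a constant above the range of $T$. Thus $\omega_i=1/n$ and $|\cA|=5$. With $\psi(t)=(t/2)e^{-t^2/4}$,
\[
D_n(\zeta)=\frac1n\sum_i\psi(y_i-u_i^\top\zeta)u_i,\qquad I(\zeta^*)=-E\psi'(\epsilon)\,E(uu^\top).
\]

Conditions C1--C3 and C6 are immediate. The tail bounds in C4 follow from Hoeffding's inequality. The Lipschitz bound follows from H\"older's inequality, since $\psi''$ is bounded and $E(u^\top\nu)^4$ is bounded over unit vectors $\nu$ (condition on $X$ and expand). In each example $E\psi'(\epsilon)>0$, and $E(u_\cA u_\cA^\top)$ is the identity, so C5 holds. Finally, $\Phi=1/n$ and $n\varpi_n^2=n^{5/2}$.

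Let $\hz$ be any random vector satisfying (a) and (b). Its residuals equal $\epsilon_i+O_p(n^{-1/2})$ uniformly in $i$, so $\|D_n(\hz)-D_n(\zeta^*)\|_\infty=O_p(n^{-1/2})$.

\medskip\noindent{\bf Example 1} (a weak main effect). Let $p=3$, $\beta_2^*=s\lambda/2$, and $\epsilon=\pm1$. At $\hz$ we have $\partial L/\partial\beta_2=-\lambda/2+O_p(n^{-1/2})$. With probability tending to one this is nonzero, and $\hz$ is not a local maximizer.

\medskip\noindent{\bf Example 2} (small $\Phi$). Let $p=3^n$, $\beta_2^*=1$, and $\epsilon=\pm1$. With probability $1-(1-2^{-n})^{p-3}\to1$, some gene $k$ with $3\le k<p$ has $z_{ik}=\epsilon_i$ for all $i$. The right derivative of $L$ in $\beta_k$ at $\hz$ is then $\psi(1)-\lambda+o_p(1)$. With probability tending to one this is positive, and $\hz$ is not a local maximizer.

\medskip\noindent{\bf Example 3} (the global maximizer). Let $p=3$ and $\beta^*_2=1$, and let $\epsilon$ equal $0,10,-10$ with probabilities $0.2,0.4,0.4$. Then $Q(\hz)\to0.2+0.8e^{-25}$ in probability. Adding $10$ to the intercept leaves $P$ unchanged and raises this limit above $0.4$. So (a) and (b) cannot both hold for a global maximizer.

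\section{Discussion}

Boundedness of the exponential squared loss is usually valued for robustness. Here it also replaces the irrepresentability calculation. The proof uses only C3--C6, H1--H3, the smoothness and boundedness of $Q$, and the monotonicity and property \eqref{mcp} of the penalty. It therefore applies to other smooth bounded losses and other weights.

Two questions remain. As in ZCM, concentration of the Kaplan--Meier weighted derivatives is assumed, and it would be useful to derive it from conditions on the censoring distribution. We have also neither proved nor refuted that entrywise concentration, together with H1 and H2, suffices throughout the range $|\cA|=o(n)$.

\begin{thebibliography}{99}
\bibitem[Fan and Li(2001)]{fanli} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
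\bibitem[Fan and Lv(2011)]{fanlv} Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. {\it IEEE Trans. Inform. Theory} 57, 5467--5484.
\bibitem[Fan and Peng(2004)]{fanpeng} Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. {\it Ann. Statist.} 32, 928--961.
\bibitem[Golubev and Spokoiny(2009)]{golubev} Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators. arXiv:0901.0655.
\bibitem[Huang and Xie(2007)]{huang} Huang, J. and Xie, H. (2007). Asymptotic oracle properties of SCAD-penalized least squares estimators. arXiv:0709.0863.
\bibitem[Kim et al.(2008)]{kim} Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. {\it J. Amer. Statist. Assoc.} 103, 1665--1673.
\bibitem[Kwon and Kim(2012)]{kwon} Kwon, S. and Kim, Y. (2012). Large sample properties of the SCAD-penalized maximum likelihood estimation on high dimensions. {\it Statist. Sinica} 22, 629--653.
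\bibitem[Loh(2017)]{loh} Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators. {\it Ann. Statist.} 45, 866--896.
\bibitem[Loh and Wainwright(2017)]{lohw} Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. {\it Ann. Statist.} 45, 2455--2482.
\bibitem[Spokoiny(2012)]{spok} Spokoiny, V. (2012). Parametric estimation. Finite sample theory. {\it Ann. Statist.} 40, 2877--2909.
\bibitem[Stute(1993)]{stute} Stute, W. (1993). Consistent estimation under random censorship when covariables are present. {\it J. Multivariate Anal.} 45, 89--103.
\bibitem[Vershynin(2018)]{versh} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang et al.(2013)]{wang} Wang, X., Jiang, Y., Huang, M. and Zhang, H. (2013). Robust variable selection with exponential squared loss. {\it J. Amer. Statist. Assoc.} 108, 632--643.
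\bibitem[Zhang(2010)]{mcp} Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Ann. Statist.} 38, 894--942.
\bibitem[Zhang, Chai and Ma(2020)]{zcm} Zhang, Q., Chai, H. and Ma, S. (2020). Robust identification of gene-environment interactions under high-dimensional accelerated failure time models. arXiv:2003.02580.
\end{thebibliography}

\section*{Appendix}

\textbf{Proof for Theorem 1}

\medskip\noindent
We use two elementary facts. A ball or sphere of radius $R$ in $\mathbb{R}^d$ contains an $\varepsilon R$-net with at most $(1+2/\varepsilon)^d$ points \citep[Corollary 4.2.13]{versh}. Also, bounding a maximum of $m$th powers by their sum gives
\begin{equation}\label{max}
\Big\|\max_{l\le N}|Y_l|\Big\|_{L^m}\le N^{1/m}\max_{l\le N}\|Y_l\|_{L^m}.
\end{equation}

\begin{proof}
Put $d=|\cA|$, $r_n=\sqrt{d/n}$, and
\[
R=\min\{\delta_0/2,\ \rho_*/\kappa,\ 1/\tau_n\},\qquad B=\{v:\ v_{\cA^c}=0,\ \|v\|\le R\}.
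\]
By H3 and C6, $r_n=o(R)$ and $r_n=o(\lambda)$. Let $\hv$ be a measurable maximizer of $Q(\zeta^*+v)$ over the compact set $B$, and let $\hz=\zeta^*+\hv$. Then (b) holds by construction. Write
\[
D_n(\zeta^*+v)=M(v)+G(v),\qquad M(v)=ED_n(\zeta^*+v).
\]
Steps 1 and 2 bound $M$ and $G$, and Step 3 draws the conclusions.

\medskip\noindent\underline{\textbf{Step 1.}}
By C4, each $E|I_{n,jk}|$ is bounded on $\Theta$, so we may take expectations in Taylor's formula. With C3 this gives, for every $v$ with $\|v\|<\delta_0$,
\[
M(v)=\int_0^1I(\zeta^*+tv)v\,dt,\qquad
E\{Q(\zeta^*+v)-Q(\zeta^*)\}=\int_0^1(1-t)\,v^\top I(\zeta^*+tv)v\,dt .
\]
The last expectation lies in $[-1,1]$, so the Lipschitz condition yields $|v^\top I(\zeta^*)v|\le2+\kappa\|v\|^3/3$. Letting $\|v\|\uparrow\delta_0$ gives $\|I(\zeta^*)\|\le2/\delta_0^2+\kappa\delta_0/3$. Hence $\|I(\zeta)\|\le K:=2/\delta_0^2+4\kappa\delta_0/3$ on $\Theta$. Using also C5 and $\kappa R\le\rho_*$, we obtain for $v\in B$
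\begin{equation}\label{mean}
\|M(v)\|\le K\|v\|,\qquad v^\top M(v)\le-\rho_*\|v\|^2+\frac\kappa2\|v\|^3\le-\frac{\rho_*}2\|v\|^2 .
\end{equation}

\medskip\noindent\underline{\textbf{Step 2.}}
We show that
\begin{equation}\label{noise}
\sup_{v\in B}\|G_\cA(v)\|=O_p(r_n),\qquad \sup_{v\in B}\|G(v)\|_\infty=o_p(\lambda).
\end{equation}
Fix $a\in\cV$ and $2d\le m\le n$. For $v,w\in B$, integrating \eqref{tau} along the segment between them gives
\[
\|a^\top\{G(v)-G(w)\}\|_{L^m}\le\tau_n\|v-w\|\sqrt{m/n}.
\]
Let $N_0=\{0\}$. For $k\geq1$, let $N_k$ be a $2^{-k}R$-net of $B$ with at most $(3\cdot2^k)^d$ points. Link each point of $N_k$ to a point of $N_{k-1}$ within distance $2^{1-k}R$. Since $G$ is continuous and $\bigcup_kN_k$ is dense in $B$, the supremum below is at most the sum over $k$ of the largest increment along a link from $N_k$. By \eqref{max} and $\tau_nR\le1$,
\begin{equation}\label{chain}
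\Big\|\sup_{v\in B}|a^\top\{G(v)-G(0)\}|\Big\|_{L^m}\le\sqrt{m/n}\,\sum_{k\ge1}(3\cdot2^k)^{1/2}\,2^{1-k}\le9\sqrt{m/n}.
\end{equation}

For the first claim, take $m=2d$ and let $a$ run over a $1/2$-net of the unit sphere of $\mathbb{R}^\cA$ with at most $5^d$ points. Then $\|x_\cA\|\le2\max_a|a^\top x|$ for every $x$. By \eqref{max} and \eqref{chain}, $\sup_B\|G_\cA(v)-G_\cA(0)\|$ has $L^m$ norm at most $18\sqrt{10}\,r_n$. Since $E\|G_\cA(0)\|^2\le2\sigma^2r_n^2$, the claim follows.

For the second, take $m=2d+\log(p+1)$. By C6 and H2, $m=o(n\lambda^2)$, so $m\le n$ for large $n$. Let $a$ run over the $(p+1)(q+1)\le(p+1)d\le e^m$ coordinate vectors. By \eqref{max}, \eqref{chain} and C4, $\sup_B\|G(v)\|_\infty$ has $L^m$ norm at most $e(9+\sigma)\sqrt{m/n}=o(\lambda)$.

\medskip\noindent\underline{\textbf{Step 3.}}
On $[0,1]$, the function $t\mapsto Q(\zeta^*+t\hv)$ is largest at $t=1$. By \eqref{mean},
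\[
0\le\hv^\top D_n(\hz)\le-\frac{\rho_*}2\|\hv\|^2+\|\hv\|\,\|G_\cA(\hv)\| .
\]
With \eqref{noise}, this gives $\|\hv\|=O_p(r_n)$, which is (a). In turn,
\[
\|D_n(\hz)\|_\infty\le K\|\hv\|+\|G(\hv)\|_\infty=o_p(\lambda).
\]
Combine these bounds with C6 and H1. With probability tending to one, the strict inequalities
\begin{gather*}
\|\zeta-\zeta^*\|<R,\qquad\|D_n(\zeta)\|_\infty<\lambda/2,\qquad\|\zeta_{\cA^c}\|_\infty<s\lambda,\\
\|b_k\|>s\lambda_1\ \text{ whenever }b_k^*\ne0,\qquad|\gamma_{j,k}|>s\lambda_2\ \text{ whenever }\gamma^*_{j,k}\neq0
\end{gather*}
all hold at $\zeta=\hz$. By continuity they then hold on an open ball centered at $\hz$.

Take $\zeta$ in this ball, and obtain $\zeta'$ by setting its coordinates in $\cA^c$ to zero. Then $\zeta'$ is also in the ball, and $\zeta'-\zeta^*\in B$. The mean value theorem and the choice of $\hv$ give
\[
Q(\zeta)\le Q(\zeta')+\frac\lambda2\|\zeta_{\cA^c}\|_1\le Q(\hz)+\frac\lambda2\|\zeta_{\cA^c}\|_1 .
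\]
By \eqref{mcp}, the penalty terms with $b_k^*\ne0$ (for groups) or $\gamma_{j,k}^*\ne0$ (for interactions) are constant on the ball. All other terms vanish at $\hz$. Each coordinate in $\cA^c$ has one of these other terms to itself: $\rho(|\gamma_{j,k}|;\lambda_2)\ge\lambda|\gamma_{j,k}|/2$ for an interaction, and $\rho(\|b_k\|;\lambda_1)\ge\rho(|\beta_k|;\lambda_1)\ge\lambda|\beta_k|/2$ for a main effect. Therefore
\[
P(\zeta)\ge P(\hz)+\frac\lambda2\|\zeta_{\cA^c}\|_1 .
\]
Subtracting gives $L(\zeta)\le L(\hz)$, so $\hz$ is a local maximizer.
\end{proof}

\noindent{\bf Remark} (reading (ii) of C4). Suppose each $W_{jk}=\sup_\Theta|I_{n,jk}-I_{jk}|$ satisfies \eqref{subg}, and assume $d^2=o(n)$ instead of H3. Replace $1/\tau_n$ by $d^{-1/2}$ in the definition of $R$, so that again $r_n=o(R)$. Uniformly over $v\in B$,
\[
\|G_\cA(v)-G_\cA(0)\|\le d^{-1/2}\|W_{\cA\cA}\|_F=O_p(r_n),\qquad
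\|G(v)-G(0)\|_\infty\le\max_{j,k}W_{jk}=o_p(\lambda).
\]
The first bound uses $EW_{jk}^2\le2\sigma^2/n$, and the second uses \eqref{max} with $m=2d+\log(p+1)$. Together with the bounds on $G(0)$ in Step 2, they give \eqref{noise} without chaining. Steps 1 and 3 are unchanged.

\end{document}
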